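\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\av}[1]{\left\langle #1\right\rangle_T}

\title{A pathwise convolution theorem for predictors\\ in every Hausdorff dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Onzon (2013) deduced from the convolution theorem a matrix lower bound for the quadratic error of regular predictors. We ask what remains of the theorem, and of the bound, for the errors that an arbitrary predictor commits along one trajectory. Consider a smooth ergodic model with $d$ parameters and Fisher information $I$, and any real $s\in(0,d]$. Outside a parameter set of zero $s$-dimensional Hausdorff measure, almost surely, every limit of the logarithmic empirical distribution of the errors has the H\'ajek--Le Cam form, up to an orthogonal remainder whose mean square in the Fisher metric is at most the codimension $d-s$. The matrix bound then holds with $I^{-1}$ replaced by some $0\leqslant V\leqslant I^{-1}$ with $\tr(IV)=s$. The constant $d-s$ is optimal, and every continuous choice of $V$ is attained on a set of positive $s$-dimensional measure. The results are made explicit for the bivariate Ornstein-Uhlenbeck process.
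\end{abstract}

\section{Introduction}

\subsection{Background}

In statistical prediction one approximates a quantity $r(X_T,\theta)$ which depends both on the current state of a process and on an unknown parameter. Continuing Bosq and Onzon (2012), Onzon (2013) considered a locally asymptotically normal (LAN) family with information $I(\theta)$ and marginal law $\mu_\theta$. He showed that the matrix
\begin{equation}\label{onzon}
\int (\mathrm{J}_\theta r(x,\theta))\,I(\theta)^{-1}(\mathrm{J}_\theta r(x,\theta))'\,d\mu_\theta(x)
\end{equation}
is an asymptotic lower bound for $T$ times the quadratic error of prediction (QEP). His argument applies the convolution theorem of H\'ajek (1970) and Le Cam (1972) to the estimation of $r(x,\theta)$ with $x$ frozen. It restricts the predictor in two ways: the estimators of $r(x,\theta)$ must be regular, and their integrated risk must be equivalent to the QEP.

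A forecaster need not obey these restrictions. Moreover the QEP is an average over trajectories, while a forecaster accumulates errors along a single one. Does this record of errors obey a convolution theorem? By how much can it fall below (\ref{onzon}), and on how large a set of parameters?

Two lines of work bear on these questions. The first concerns laws at a fixed time. Superefficiency is confined to a Lebesgue null set (Le Cam (1953)), and an estimator which converges in law satisfies the convolution theorem almost everywhere (van der Vaart (1998), Theorem 8.9). For asymptotically normal estimators of a scalar parameter, the points of superefficiency are countable (Vovk (2009)).

The second line concerns accumulated losses. Wei (1987) found the almost sure growth of the accumulated error of least squares predictors. Lower bounds for arbitrary procedures at Lebesgue almost every parameter are due to Rissanen (1986) and Barron and Hengartner (1998) for the logarithmic loss. Skouras and Dawid (1998) and Ploberger and Phillips (2003) treat squared forecast errors as well. Hausdorff dimension is known to govern optimal coding (Ryabko (1986), Lutz (2003)), and Wu and Verd\'u (2011) relate the dimension of a prior to its quadratic Bayes risk in Gaussian noise.

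To our knowledge, none of these results describes the distribution of the errors along a trajectory, or says how the convolution structure and the matrix (\ref{onzon}) deteriorate on sets of smaller dimension. We obtain sharp answers to both questions.

Several of our tools are borrowed. Lemmas~\ref{mle} and \ref{clt} are variants of the quadratic strong law and of the almost sure central limit theorem for martingales (see Chaabane and Maaouia (2000)). The second is proved by the device of McLeish (1974). Lemma~\ref{coding} is the coding argument behind Rissanen's bound, run with a Frostman measure as prior. Passing to a scale invariant limit is familiar in fractal geometry (Furstenberg (2008)). The coupling of Lemma~\ref{gauss} uses the innovation process of filtering theory, in the spirit of stochastic localization (Eldan (2013)).

\subsection{Notations}

We write $A^{\times2}=AA'$, $|\cdot|$ for the Euclidean or Frobenius norm, and $|y|_I^2=y'Iy$. Symmetric matrices are compared in the L\"owner order. The symbol $\Hs$ denotes $s$-dimensional Hausdorff measure, and $\bar\R^k=\R^k\cup\{\infty\}$ is the one-point compactification, with $\infty+y=\infty$. The logarithmic average of a function $t\mapsto f_t$ is
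\[
\av{f_t}=\frac1{\log T}\int_1^T f_t\,\frac{dt}{t}.
\]
The \emph{logarithmic distribution} of a path $(y_t)$ up to time $T$ is the probability measure $f\mapsto\av{f(y_t)}$. When $\theta$ is fixed, we abbreviate $I(\theta)$, $\mu_\theta$ and the Jacobian matrix $\mathrm{J}_\theta r(x,\theta)$ to $I$, $\mu$ and $J(x)$.

\subsection{Model and problem}

Let $(\F_t)_{t\geqslant0}$ be the filtration of the observations, which generates the underlying $\sigma$-field. Let $(X_t)$ be a progressive process with values in a Polish space $E$. Discrete time is included by putting $X_t=X_{\lfloor t\rfloor}$. The parameter ranges over an open set $\Theta\subset\R^d$. On $\F_t$, the law $\P_\theta$ has a positive density $L_t(\theta)$ with respect to a fixed probability $\P_*$. This density is jointly measurable and of class $C^2$ in $\theta$.

The target is $r(X_t,\theta)\in\R^k$, where $r$ is measurable. Forecasting at horizon $h$ corresponds to $r(x,\theta)=\E_\theta[X_{t+h}|X_t=x]$, and estimation to $r(x,\theta)=\theta$. A \emph{predictor} is any progressive process $(p_t)$ in $\R^k$ which does not depend on $\theta$. Its QEP is $R_T(\theta)=\E_\theta(p_T-r(X_T,\theta))^{\times2}$, and its normalized error is
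\[
\varepsilon_t=\sqrt t\,\big(p_t-r(X_t,\theta)\big).
\]
The \emph{track record} $\mathcal L_T$ is the logarithmic distribution of $(X_t,\varepsilon_t)$, a random probability measure on $E\times\bar\R^k$. The \emph{realized QEP} is its second moment,
\[
\mathcal R_T=\av{\varepsilon_t^{\times2}}
=\frac1{\log T}\int_1^T\big(p_t-r(X_t,\theta)\big)^{\times2}dt ,
\]
with $\tr\mathcal R_T=\infty$ if the integral diverges. We study the limit points of $\mathcal L_T$ and $\mathcal R_T$ as $T\to\infty$.

\subsection{Summary of the results}

Fix a predictor and $s\in(0,d]$. Theorem~\ref{main} states that for $\Hs$-almost every $\theta$, almost surely, each limit point of the track record is the law of
\[
\big(X,\ \Xi+J(X)(N-H)\big),\qquad\text{with}\quad \E|H|_I^2\leqslant d-s,
\]
where $N\sim\mathcal N(0,I^{-1})$ is independent of $(X,\Xi)$. For $s=d$ this is an exact convolution. For an estimator, the squared Wasserstein distance from the limit to the set of convolutions is at most the codimension $d-s$. Proposition~\ref{optimal} shows that this constant cannot be lowered.

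In Section~\ref{sec3} we deduce that (\ref{onzon}) is the endpoint $s=d$ of the family of bounds
\[
\int J(x)VJ(x)'\,d\mu(x),\qquad 0\leqslant V\leqslant I^{-1},\quad\tr(IV)=s .
\]
In particular, let $\lambda_1\leqslant\dots\leqslant\lambda_d$ be the eigenvalues of $I^{-1}\int J'J\,d\mu$. Then for $\Hs$-almost every $\theta$, almost surely,
\[
\varliminf_{T\to\infty}\tr\mathcal R_T\geqslant
\lambda_1+\dots+\lambda_{\lfloor s\rfloor}+(s-\lfloor s\rfloor)\lambda_{\lceil s\rceil}.
\]
The same bound holds for $\varlimsup T\tr R_T(\theta)$. Theorem~\ref{attain} shows that the realized QEP of a plug-in predictor can attain any continuous choice of $V$ on a set of positive $\Hs$-measure, while attaining (\ref{onzon}) at every other parameter.

Nothing is assumed about the predictor, and no mixing rate is needed. In exchange, the model must satisfy a pathwise smoothness condition which is stronger than LAN.

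\section{Convolution theorem for the track record}

\subsection{Assumptions and lemmas}

The following two assumptions are in force throughout.

\begin{assumption}\label{A1}
There are a continuous positive definite matrix function $I(\cdot)$, probability measures $\mu_\theta$ on $E$, and a progressive $\Theta$-valued estimator $\widehat\theta_t$ such that the following hold under every $\P_\theta$.
\begin{enumerate}
\item Almost surely, $-t^{-1}\nabla^2\log L_t(\vartheta)\to I(\theta)$ as $(t,\vartheta)\to(\infty,\theta)$.
\item Almost surely, $\widehat\theta_t$ is locally bounded, $\widehat\theta_t\to\theta$, and $\nabla\log L_t(\widehat\theta_t)=0$ for large $t$.
\item The score $M_t=\nabla\log L_t(\theta)$ is a c\`adl\`ag martingale with $\E_\theta|M_t|^4=O(t^2)$. Its quadratic variation satisfies $[M]_t/t\to I(\theta)$ almost surely.
\item For each $\mu_\theta$-integrable $g$, $T^{-1}\int_0^Tg(X_t)\,dt\to\mu_\theta(g)$ almost surely.
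\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
The function $r$ is differentiable in $\theta$, and $|r(x,\vartheta)-r(x,\theta)|\leqslant\ell(x)|\vartheta-\theta|$, where $\ell\in \mathrm L^2(\mu_\theta)$ for every $\theta$.
\end{assumption}

\begin{remark}
Assumption~\ref{A1} is of Cram\'er type. For independent data or a stationary ergodic Markov chain, condition 1 follows from the ergodic theorem when the one-step Hessian is locally dominated. Condition 3 holds when the one-step score is conditionally centered, with covariance $I(\theta)$ and a fourth moment. Condition 2 is strong consistency of the maximum likelihood estimator (MLE).
\end{remark}

Put $Z_t=\sqrt t(\widehat\theta_t-\theta)$ and $\Delta_t=M_t/\sqrt t$. Martingale calculations under a fixed $\P_\theta$ are made in the usual augmentation of the filtration. Conditional expectations indexed by $t$ are taken jointly measurable.

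\begin{lemma}\label{lln}
Let $(\xi_t)$ be a measurable complex process with $|\E\,\xi_u\bar\xi_t|\leqslant Cu/t$ for $1\leqslant u\leqslant t$. Then $\av{\xi_t}\to0$ almost surely. This applies if $(\xi_t)$ is bounded in $\mathrm L^2$, $\E[\xi_t|\F_t]=0$, and $\xi_t$ is $\F_{qt}$-measurable for a fixed $q>1$.
\end{lemma}

\begin{proof}
We have $\E|\av{\xi_t}|^2\leqslant2C/\log T$, which is summable along $T_n=e^{n^2}$. The second moment of $n^{-2}\int_{T_n}^{T_{n+1}}|\xi_t|\,dt/t$ is $O(n^{-2})$, which takes care of the other values of $T$. In the special case, $\E\,\xi_u\bar\xi_t=0$ for $t\geqslant qu$.
\end{proof}

\begin{lemma}\label{mle}
Fix $\theta$, a $\mu$-integrable function $g$, and a bounded deterministic step function $w$ with $o(\log T)$ jumps in $[1,T]$. The following hold $\P_\theta$-almost surely.
\begin{enumerate}
\item[(a)] $|\Delta_t|=o((\log t)^{1/3})$ and $Z_t=(I^{-1}+o(1))\Delta_t$.
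\item[(b)] $\lim_{q\downarrow1}\varlimsup_{T}\av{\sup_{t\leqslant u\leqslant qt}|Z_u-Z_t|^2}=0$.
\item[(c)] $\av{w_t\big(g(X_t)Z_t^{\times2}-\mu(g)I^{-1}\big)}\to0$.
\item[(d)] For every measurable path $(\widetilde\theta_t)$ in $\Theta$ with $\sup_{t\geqslant1}\sqrt t|\widetilde\theta_t-\theta|/(1+|Z_t|)<\infty$,
\[
\av{t\,|r(X_t,\widetilde\theta_t)-r(X_t,\theta)-J(X_t)(\widetilde\theta_t-\theta)|^2}\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Doob's inequality, $\sup_{t\leqslant2^{j+1}}|M_t|$ exceeds $2^{j/2}j^{0.3}$ with probability $O(j^{-1.2})$. This gives the first claim. For the second, expand the likelihood equation around $\theta$ and use condition 1.

Next, each entry $D_t$ of $M_t^{\times2}-[M]_t$ is a martingale, with $\E_\theta D_t^2=O(t^2)$ by the Burkholder--Davis--Gundy inequality. Since $\E_\theta D_uD_t=\E_\theta D_u^2$ for $u\leqslant t$, Lemma~\ref{lln} applies to $v_tD_t/t$ for any bounded deterministic measurable $v$. Together with (a), this gives
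\begin{equation}\label{qsl}
\av{v_t(\Delta_t^{\times2}-I)}\to0,\qquad \av{v_t(Z_t^{\times2}-I^{-1})}\to0 .
\end{equation}

(b) Let
\[
\omega_t=t^{-1}\sup_{t\leqslant u\leqslant qt}|M_u-M_t|^2,\qquad
\eta_t=\omega_t-4t^{-1}\tr([M]_{qt}-[M]_t).
\]
The process $\eta$ is bounded in $\mathrm L^2$, and $\E_\theta[\eta_t|\F_t]\leqslant0$ by Doob's inequality. Lemma~\ref{lln}, applied to $\eta_t-\E_\theta[\eta_t|\F_t]$, yields $\varlimsup\av{\omega_t}\leqslant4(q-1)\tr I$. For $t\leqslant u\leqslant qt$ we have $|\Delta_u-\Delta_t|\leqslant\omega_t^{1/2}+(q-1)|\Delta_t|$. The claim now follows from (a) and (\ref{qsl}).

(c) Let $G_t=w_tZ_t^{\times2}$, which is $o(\log t)$. By condition 4, $(\log q)^{-1}\int_t^{qt}g(X_u)\,du/u\to\mu(g)$, and likewise for $|g|$. By Fubini's theorem,
\[
\av{g(X_t)G_t}=\av{\frac1{\log q}\int_t^{qt}g(X_u)G_u\frac{du}u}+o(1).
\]
Since $\av{|G_t|}$ stays bounded, it follows that
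\[
\varlimsup_T\big|\av{(g(X_t)-\mu(g))G_t}\big|
\leqslant\mu(|g|)\,\varlimsup_T\av{\sup_{t\leqslant u\leqslant qt}|G_u-G_t|}.
\]
Now $|G_u-G_t|\leqslant|w_u|\,|Z_u^{\times2}-Z_t^{\times2}|+v_t|Z_t|^2$, where $v_t=\sup_{t\leqslant u\leqslant qt}|w_u-w_t|$. The hypothesis on the jumps gives $\av{v_t}\to0$, so the second term contributes nothing, by (\ref{qsl}). The contribution of the first vanishes as $q\downarrow1$, by (b) and the Cauchy--Schwarz inequality. We conclude by (\ref{qsl}) with $v=w$.

(d) Let $\ell_m(x)$ be the supremum of $|r(x,\vartheta)-r(x,\theta)-J(x)(\vartheta-\theta)|/|\vartheta-\theta|$ over $0<|\vartheta-\theta|\leqslant1/m$. This ratio never exceeds $2\ell(x)$, so bounded time intervals are negligible and $\mu(\ell_m^2)\to0$. By (a), $\widetilde\theta_t\to\theta$. By (c) and condition 4, the upper limit in (d) is at most $\mu(\ell_m^2)$ times a constant independent of $m$.
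\end{proof}

\begin{lemma}\label{clt}
Fix $\theta$, $q>1$, $a\in\R^d$ and a bounded progressive process $(g_t)$, which may depend on $\theta$. Then $\P_\theta$-almost surely,
\[
\av{g_t\big(e^{ia'(M_{qt}-M_t)/\sqrt t}-e^{-(q-1)a'Ia/2}\big)}\to0 .
\]
\end{lemma}

\begin{proof}
Put $c=(q-1)a'Ia$. For given $t$, let $m_u=a'(M_u-M_t)/\sqrt t$ on $[t,qt]$, with jumps $j_u=m_u-m_{u-}$. Let $\sigma=qt\wedge\inf\{u:[m]_u>c+1\}$. The stochastic exponential of $im$ at time $\sigma$ is
\[
\mathcal E_t=\exp\Big(im_\sigma+\tfrac12[m]^{\mathrm{cont}}_\sigma\Big)\prod_{t<u\leqslant\sigma}(1+ij_u)e^{-ij_u}.
\]
Up to time $\sigma$, the modulus of the exponential is at most $e^{(c+1)/2}(1+2\sup_u|m_u|)$, which is bounded in $\mathrm L^2$ uniformly in $t\geqslant1$. Hence $\E_\theta[\mathcal E_t|\F_t]=1$, and $\av{g_t(\mathcal E_t-1)}\to0$ by Lemma~\ref{lln}.

On a path where $[M]_t/t\to I$, we have $[m]_{qt}\to c$ and $\sup_u|j_u|\to0$. Thus $\sigma=qt$ for large $t$, and $\mathcal E_t=\exp(im_{qt}+c/2+o(1))$.
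\end{proof}

The dimension enters through the next lemma. We use Frostman's lemma (Mattila (1995), Theorem 8.8): a Borel subset of $\R^d$ of positive $\Hs$-measure carries a nonzero finite measure which gives mass at most $\rho^s$ to every ball of radius $\rho$.

\begin{lemma}\label{coding}
Let $0<s\leqslant d$, and let $(b_t)$ be a bounded progressive process in $\R^d$ which does not depend on $\theta$. For $\Hs$-almost every $\theta$, $\P_\theta$-almost surely,
\[
\varliminf_{T\to\infty}\av{|Z_t-b_t|_I^2}\geqslant s .
\]
\end{lemma}

\begin{proof}
The set of $\theta$ at which the inequality fails with positive probability is Borel. It therefore suffices to prove the claim for $\pi$-almost every $\theta$, where $\pi$ is a measure on $\Theta$ as in Frostman's lemma.

Let $\widetilde\theta_t=\widehat\theta_t-b_t/\sqrt t$ if this point lies in $\Theta$, and $\widetilde\theta_t=\widehat\theta_t$ otherwise. Then $z_t=\sqrt t(\widetilde\theta_t-\theta)$ equals $Z_t-b_t$ for large $t$. Fix $q>1$ and $c\in[1,q)$, put $t_j=cq^j$, and set
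\[
K_n=\prod_{j<n}\frac{L_{t_{j+1}}(\widetilde\theta_{t_j})}{L_{t_j}(\widetilde\theta_{t_j})}.
\]
Under $\P_*$, the $j$th factor has conditional expectation at most $1$ given $\F_{t_j}$. This is clear if $\widetilde\theta_{t_j}$ takes countably many values, and follows in general by approximation and Fatou's lemma. So $\E_*K_n\leqslant1$.

For an open ball $\mathcal U\subset\Theta$ with rational center and radius, let $L_n^{\mathcal U}=\int_{\mathcal U}L_{t_n}d\pi$. Then
\[
\int_{\mathcal U}\P_\theta(K_n>n^2L_n^{\mathcal U})\,d\pi(\theta)
=\E_*\big[L_n^{\mathcal U};\,K_n>n^2L_n^{\mathcal U}\big]\leqslant n^{-2}.
\]
Hence, for $\pi$-almost every $\theta$ and almost surely, every such ball containing $\theta$ satisfies $K_n\leqslant n^2L_n^{\mathcal U}$ for large $n$.

On a given path, condition 1 provides such a ball and a number $\kappa>0$ such that, for large $t$ and all $\vartheta\in\mathcal U$,
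\[
\log\frac{L_t(\vartheta)}{L_t(\theta)}
\leqslant|M_t||\vartheta-\theta|-2\kappa t|\vartheta-\theta|^2
\leqslant\frac{|\Delta_t|^2}{4\kappa}-\kappa t|\vartheta-\theta|^2 .
\]
Moreover $\int e^{-\kappa t|\vartheta-\theta|^2}d\pi(\vartheta)=O(t^{-s/2})$. With Lemma~\ref{mle}(a) we obtain
\begin{equation}\label{upper}
\log\frac{K_n}{L_{t_n}(\theta)}\leqslant-\frac s2\,n\log q+o(n).
\end{equation}
On the other hand, put $D_j=(M_{t_{j+1}}-M_{t_j})/\sqrt{t_j}$. Taylor's formula at the times $t_j$ and $t_{j+1}$ gives
\begin{equation}\label{lower}
\log\frac{K_n}{L_{t_n}(\theta)}
=O(1)+\sum_{j<n}z_{t_j}'D_j-\sum_{j<n}\Big(\frac{q-1}2+o(1)\Big)|z_{t_j}|_I^2 ,
\end{equation}
where $o(1)$ refers to $j\to\infty$. The variables $z_{t_j}'D_j\mathbf 1\{|z_{t_j}|\leqslant j^{1/3}\}$ are martingale differences with variance $O(j^{2/3})$, and the indicator is eventually $1$. So the first sum is $o(n)$. Comparing (\ref{upper}) and (\ref{lower}), we get
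\[
\varliminf_n\frac1n\sum_{j<n}|z_{cq^j}|_I^2\geqslant\frac{s\log q}{q-1}.
\]
By Fubini's theorem, for $\pi$-almost every $\theta$ and almost surely, this holds for almost every $c$. Integrate with respect to $dc/(c\log q)$ and apply Fatou's lemma. This bounds the lower limit of $\av{|z_t|_I^2}$ along $T=q^n$, hence along all $T$, because the integrand is nonnegative. Finally let $q\downarrow1$ along a sequence.
\end{proof}

The last lemma shows that, under scale invariance, an optimal estimation error is an orthogonal component of a Gaussian vector which is independent of the observations.

\begin{lemma}\label{gauss}
Let $(B(\gamma),A(\gamma))_{\gamma>0}$ be a continuous process in $\R^d\times\R^{\mathbb N}$. Suppose that $B$ is a Brownian motion from $0$ with covariance $I^{-1}$ in the filtration of $(B,A)$. Suppose also that $(c^{-1/2}B(c\,\cdot),c^{-1}A(c\,\cdot))$ has the law of $(B,A)$ for every $c>0$. Put
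\[
\Ob_\gamma=\sigma\Big(A(c),\ \frac{B(c)}c-\frac{B(\gamma)}\gamma\ :\ c\leqslant\gamma\Big),
\qquad \zeta=B(1)-\E[B(1)|\Ob_1].
\]
Then there is a function $N$ of $(B,A)$, with law $\mathcal N(0,I^{-1})$ and independent of $\Ob_1$, such that $\E\,\zeta N'=\E\,\zeta^{\times2}$.
\end{lemma}

\begin{proof}
The $\Ob_\gamma$ form a filtration contained in that of $(B,A)$. Let $V=\E\,\zeta^{\times2}$, and $m_\gamma=\E[B(1)|\Ob_\gamma]$ for $\gamma\geqslant1$. Since $B(1)-B(\gamma)/\gamma$ is $\Ob_\gamma$-measurable,
\[
B(1)-m_\gamma=\gamma^{-1}\big(B(\gamma)-\E[B(\gamma)|\Ob_\gamma]\big).
\]
By scale invariance, this vector has covariance $V/\gamma$. In particular the martingale $m$ is continuous in $\mathrm L^2$, and we may define
\[
\bar B(\gamma)=\gamma B(1)-B(\gamma)-\int_1^\gamma m_c\,dc
=\int_1^\gamma(B(1)-m_c)\,dc-\big(B(\gamma)-B(1)\big).
\]
The first expression shows that $\bar B$ is adapted to $(\Ob_\gamma)$, up to null sets. The second shows that it is a continuous martingale in this filtration, with quadratic variation $(\gamma-1)I^{-1}$. By L\'evy's theorem it is a Brownian motion independent of $\Ob_1$. Therefore
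\[
N=\int_1^\infty\gamma^{-1}d\bar B(\gamma)
\]
has law $\mathcal N(0,I^{-1})$ and is independent of $\Ob_1$. The second expression also gives
\[
\E\,B(1)\bar B(\gamma)'=\int_1^\gamma\E\,B(1)(B(1)-m_c)'\,dc=V\log\gamma .
\]
Hence $\E\,B(1)N'=V\int_1^\infty\gamma^{-2}d\gamma=V$. Since $\E\,m_1N'=0$, the lemma follows.
\end{proof}

\subsection{The convolution theorem in dimension $s$}

\begin{theorem}\label{main}
Let $0<s\leqslant d$ and let $(p_t)$ be any predictor. For $\Hs$-almost every $\theta$, the following holds $\P_\theta$-almost surely. Every sequence $T_n\to\infty$ has a subsequence along which $\mathcal L_T$ converges weakly, and every limit is the law of
\[
\big(X,\ \Xi+J(X)(N-H)\big).
\]
Here $X\in E$, $\Xi\in\bar\R^k$ and $N,H\in\R^d$ are random elements of an auxiliary space such that:
\begin{enumerate}
\item[(i)] $X$ has law $\mu$ and is independent of $(N,H)$;
\item[(ii)] $N\sim\mathcal N(0,I^{-1})$ is independent of $(X,\Xi)$;
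\item[(iii)] $\E|H|_I^2\leqslant d-s$;
\item[(iv)] $\E[H|X,\Xi]=0$ and $\E\,(N-H)H'=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling.} The process
\[
U_t=\big(X_t,\ \sqrt t\,(p_t-r(X_t,\widehat\theta_t))\big)
\]
does not depend on $\theta$. On each of $E$ and $\bar\R^k$, choose a countable family of continuous $[0,1]$-valued functions which contains $1$, is closed under products, and generates the Borel $\sigma$-field. Let $(\phi_i)$ enumerate the tensor products of the two families. Define
\[
B^t(\gamma)=\sqrt\gamma\,Z_{\gamma t},\qquad
A_i^t(\gamma)=\frac1t\int_0^{\gamma t}\phi_i(U_u)\,du .
\]
Let $S^t\in\R^{\mathbb N}$ be the collection of these variables over all $i$ and all rational $\gamma>0$. Each $A_i^t$ is $1$-Lipschitz, and
\begin{equation}\label{scaling}
B^{ct}(\gamma)=c^{-1/2}B^t(c\gamma),\qquad A^{ct}(\gamma)=c^{-1}A^t(c\gamma).
\end{equation}
Let $O^t$ be the collection, over rational $\gamma\leqslant1$, of the $A^t_i(\gamma)$ and of the differences
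\[
B^t(\gamma)/\gamma-B^t(1)=\sqrt t\,(\widehat\theta_{\gamma t}-\widehat\theta_t).
\]
The process $O^t$ is progressive and does not depend on $\theta$.

By a \emph{test function} we mean a trigonometric polynomial in finitely many coordinates, with rational frequencies and coefficients. Test functions are countable in number, bounded and Lipschitz. They are dense in $\mathrm L^2$ of every probability measure on $\R^{\mathbb N}$.

Discard the $\Hs$-null set on which Lemma~\ref{coding} fails for $b_t=b(O^t)$, for some $\R^d$-valued test function $b$. Fix $\theta$ outside this set. Only countably many almost sure statements are used below, and none depends on the sequence $(T_n)$. Fix a path on which they all hold.

\emph{Step 2: the limit.} The logarithmic distributions of $(U_t,S^t)$ are tight along $(T_n)$. Indeed, that of $X_t$ converges to $\mu$, the space $\bar\R^k$ is compact, each $A^t_i(\gamma)$ is bounded, and the second moment of each $B^t(\gamma)$ stays bounded by (\ref{qsl}). Pass to a convergent subsequence, and let $(U,B,A)$ have the limit law, with $U=(X,\Xi_0)$.

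For bounded $f$ we have $\av{f_{ct}-f_t}\to0$. So (\ref{scaling}) makes $(B,A)$ scale invariant for rational $c$. In particular $B(\gamma)\to0$ in probability as $\gamma\to0$.

Let $\gamma<\gamma'$ be rational. By Lemma~\ref{mle}(a) and (\ref{qsl}), the difference between $B^t(\gamma')-B^t(\gamma)$ and $I^{-1}(M_{\gamma't}-M_{\gamma t})/\sqrt t$ tends to zero in logarithmic mean square. Apply Lemma~\ref{clt} at time $\gamma t$, with $q=\gamma'/\gamma$. For rational $a$ and any test function $f$ of the coordinates of index at most $\gamma$, it gives
\[
\E\big[f(B,A)\,e^{ia'(B(\gamma')-B(\gamma))}\big]
=\E[f(B,A)]\;e^{-(\gamma'-\gamma)a'I^{-1}a/2}.
\]
Thus $B$ has Brownian increments which are independent of the past of $(B,A)$. Both processes extend continuously to real $\gamma>0$, and the extension satisfies the hypotheses of Lemma~\ref{gauss}. Take $\Ob_1$, $\zeta$ and $N$ from that lemma, and put $H=N-\zeta$. Then
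\begin{equation}\label{orth}
\E\,(N-H)H'=0,\qquad \E|H|_I^2=d-\E|\zeta|_I^2 .
\end{equation}

\emph{Step 3: the size of $H$.} Let $O$ be the function of $(B,A)$ which corresponds to $O^t$. It generates $\Ob_1$. Let $b$ be a test function. We have $\av{|Z_t|_I^2}\to d=\E|B(1)|_I^2$, and $b$ is bounded and continuous. So along our subsequence
\[
\E|B(1)-b(O)|_I^2=\lim\av{|Z_t-b(O^t)|_I^2}\geqslant s .
\]
By density, $\E|\zeta|_I^2\geqslant s$. With (\ref{orth}) this proves (iii).

\emph{Step 4: the current state brings no further information.} For rational $c<1$, the variable $\Phi_c=(A_i(1)-A_i(c))/(1-c)$ is $\Ob_1$-measurable and lies in $[0,1]$. For a test function $f$, a change of variable gives
\[
\av{\frac{A_i^t(1)-A_i^t(c)}{1-c}f(S^t)}
=\frac1{1-c}\int_c^1\av{\phi_i(U_t)f(S^{t/\gamma})}d\gamma+o(1).
\]
By Lemma~\ref{mle}(b), (\ref{scaling}) and the Lipschitz property of $A^t$,
\[
\lim_{c\uparrow1}\varlimsup_T\av{\sup_{c\leqslant\gamma\leqslant1}|f(S^{t/\gamma})-f(S^t)|}=0 .
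\]
Hence $\E[\Phi_cf(B,A)]\to\E[\phi_i(U)f(B,A)]$ as $c\uparrow1$. By density, $\Phi_c$ converges weakly in $\mathrm L^2$ to $\E[\phi_i(U)|B,A]$, which is therefore $\Ob_1$-measurable. If $\phi_i$ depends on $x$ only, condition 4 gives $\Phi_c=\mu(\phi_i)$, so this conditional expectation is constant. The monotone class theorem now yields two facts:
\begin{itemize}
\item $U$ and $(B,A)$ are conditionally independent given $\Ob_1$;
\item $X$ is independent of $(B,A)$, which proves (i).
\end{itemize}

\emph{Step 5: the track record.} By Lemma~\ref{mle}(d),
\[
\varepsilon_t=\sqrt t\,(p_t-r(X_t,\widehat\theta_t))+J(X_t)Z_t
\]
up to a term which vanishes in logarithmic mean square. Choose bounded continuous $J_m$ tending to $J$ in $\mathrm L^2(\mu)$. Lemma~\ref{mle}(c) gives
\[
\varlimsup_T\av{|(J-J_m)(X_t)Z_t|^2}\leqslant\mu(|J-J_m|^2)\tr I^{-1}.
\]
It follows that $\mathcal L_T$ converges along the subsequence to the law of $(X,\Xi_0+J(X)B(1))$. Put $\Xi=\Xi_0+J(X)\E[B(1)|\Ob_1]$. The second component then equals $\Xi+J(X)(N-H)$.

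The pair $(X,\Xi)$ is measurable with respect to $\Ob_1\vee\sigma(U)$. By Step 4, the conditional law of $(N,\zeta)$ given this $\sigma$-field is its conditional law given $\Ob_1$. This proves (ii) and the first part of (iv). The second part is in (\ref{orth}).
\end{proof}

Let $\mathcal W$ denote the quadratic Wasserstein distance on $\R^d$ for the norm $|\cdot|_I$. The following special cases are immediate.

\begin{corollary}\label{wass}
\begin{enumerate}
\item For any predictor and Lebesgue almost every $\theta$, almost surely, each limit point of $\mathcal L_T$ has first marginal $\mu$ and conditional laws
\[
\mathcal N\big(0,J(x)I^{-1}J(x)'\big)*\mathcal M_x ,
\]
for some probability measures $\mathcal M_x$ on $\bar\R^k$.
\item For any estimator $(p_t)$ of $\theta$ and $\Hs$-almost every $\theta$, almost surely, each weak limit point $\mathcal L$ on $\R^d$ of the logarithmic distribution of $\sqrt t(p_t-\theta)$ satisfies
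\begin{equation}\label{codim}
\inf_{\mathcal M}\ \mathcal W^2\big(\mathcal L,\ \mathcal N(0,I^{-1})*\mathcal M\big)\leqslant d-s .
\end{equation}
\end{enumerate}
\end{corollary}

\subsection{Bivariate Ornstein-Uhlenbeck process}\label{ou}

The example of Onzon (2013) is the stationary solution of
\[
dX_t=-QX_t\,dt+dW_t,\qquad Q=\begin{pmatrix}\alpha&\beta\\ \beta&\alpha\end{pmatrix},\quad\alpha>|\beta|,
\]
with $r(x,\theta)=e^{-hQ}x$. We use the parameters $\theta_\pm=\alpha\pm\beta$. This linear change preserves $\Hs$-null sets. The coordinates $X^\pm=(X^1\pm X^2)/\sqrt2$ are independent scalar Ornstein-Uhlenbeck processes with rates $\theta_\pm$, driven by $W^\pm=(W^1\pm W^2)/\sqrt2$. Put
\[
\Sigma_t^\pm=\int_0^t(X_u^\pm)^2du,\qquad c_t^\pm=t-(X_0^\pm)^2-(X_t^\pm)^2 .
\]
Up to a term free of the parameter,
\[
\log L_t=\frac12\sum_\pm\big(\log\theta_\pm+\theta_\pm c_t^\pm-\theta_\pm^2\Sigma_t^\pm\big).
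\]
For $t\geqslant1$, the MLE and the score are therefore
\[
\widehat\theta_{\pm,t}=\frac{c_t^\pm+\sqrt{(c_t^\pm)^2+8\Sigma_t^\pm}}{4\Sigma_t^\pm},
\qquad
M_t^\pm=\frac1{2\theta_\pm}-(X_0^\pm)^2-\int_0^tX_u^\pm dW_u^\pm .
\]
We give the estimator a constant value before time $1$. Almost surely $\Sigma_t^\pm/t\to1/(2\theta_\pm)$ and $c_t^\pm/t\to1$. Together with ergodicity and the Burkholder--Davis--Gundy inequality, this gives Assumption~\ref{A1} with $I=\operatorname{diag}(1/(2\theta_\pm))$. Assumption~\ref{A2} holds with $\ell(x)=h|x|$. So Theorem~\ref{main} applies to every forecast of $X_{t+h}$.

\section{Limits of the realized risk}\label{sec3}

\subsection{Asymptotic bounds}

For $0<s\leqslant d$, let
\[
\mathcal V_s(\theta)=\{V:\ 0\leqslant V\leqslant I^{-1},\ \tr(IV)=s\},
\qquad \nu_\theta(V)=\int J(x)VJ(x)'d\mu(x).
\]
The set $\mathcal V_d(\theta)$ contains only $I^{-1}$, and $\nu_\theta(I^{-1})$ is the matrix (\ref{onzon}).

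Take an $I$-orthonormal basis which diagonalizes the quadratic form $\int J'J\,d\mu$. In this basis the diagonal entries $\delta_i$ of $V\in\mathcal V_s(\theta)$ lie in $[0,1]$ and have sum $s$, and $\tr\nu_\theta(V)=\sum\delta_i\lambda_i$. Hence
\[
\Lambda_\theta(s):=\min_{V\in\mathcal V_s(\theta)}\tr\nu_\theta(V)
=\lambda_1+\dots+\lambda_{\lfloor s\rfloor}+(s-\lfloor s\rfloor)\lambda_{\lceil s\rceil}.
\]

\begin{theorem}\label{bound}
Let $0<s\leqslant d$ and let $(p_t)$ be any predictor. The following hold for $\Hs$-almost every $\theta$.
\begin{enumerate}
\item Almost surely, every finite limit point of $\mathcal R_T$ is at least $\nu_\theta(V)$ for some $V\in\mathcal V_s(\theta)$. In particular $\varliminf\tr\mathcal R_T\geqslant\Lambda_\theta(s)$.
\item We have $\varlimsup T\tr R_T(\theta)\geqslant\Lambda_\theta(s)$. If $TR_T(\theta)$ converges, its limit is at least $\nu_\theta(V)$ for some $V\in\mathcal V_s(\theta)$.
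\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal R_T\to\Gamma$ along a sequence, and extract a subsequence as in Theorem~\ref{main}. Put $V_0=\E(N-H)^{\times2}$. By (iii) and (iv), $V_0=I^{-1}-\E H^{\times2}$ and $\tr(IV_0)\geqslant s$.

Second moments are lower semicontinuous under weak convergence. So $\Xi+J(X)(N-H)$ is finite and square integrable, and by (i) so is $\Xi$. Using (i), (ii) and (iv),
\[
\Gamma\geqslant\E\big(\Xi+J(X)(N-H)\big)^{\times2}=\E\,\Xi^{\times2}+\nu_\theta(V_0).
\]
The first statement follows, with $V=sV_0/\tr(IV_0)$.

Removing a bounded time interval does not change the limit points of $\mathcal L_T$. The same argument therefore shows that, for every $t_0$ and every positive definite matrix $C$, almost surely,
\[
\varliminf_T\av{\mathbf 1_{\{t\geqslant t_0\}}\varepsilon_t'C\varepsilon_t}
\geqslant\min_{V\in\mathcal V_s(\theta)}\tr(C\nu_\theta(V)).
\]
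By Fatou's lemma, $\sup_{t\geqslant t_0}t\tr(CR_t(\theta))$ is at least this minimum. Taking the identity for $C$ gives the bound on the upper limit.

If $TR_T(\theta)\to R$, we get $\tr(CR)\geqslant\min_V\tr(C\nu_\theta(V))$ for positive definite $C$, and by continuity for all $C\geqslant0$. By the separation theorem, $R$ belongs to the closed convex set $\{\nu_\theta(V)+D:\ V\in\mathcal V_s(\theta),\ D\geqslant0\}$.
\end{proof}

\subsection{Attainment of the bounds}

We now iterate Hodges' construction over the scales of a Cantor set, as Le Cam (1953) did in an example in dimension one. Each direction is frozen during a prescribed share of the scales. The directions are chosen anew in every piece of the set, so they need not be tangent to any submanifold.

\begin{theorem}\label{attain}
Let $0<s<d$, let $\mathcal U\subset\Theta$ be a closed ball, and let $V(\theta)\in\mathcal V_s(\theta)$ be continuous on $\mathcal U$. There are a compact set $F\subset\mathcal U$ of dimension $s$, with $\Hs(F)>0$, and an estimator $\widetilde\theta_t$ with the following property. For every $\theta\in\Theta$, the predictor $r(X_t,\widetilde\theta_t)$ satisfies, $\P_\theta$-almost surely,
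\[
\lim_{T\to\infty}\mathcal R_T=
\begin{cases}
\nu_\theta(V(\theta))&\text{if }\theta\in F,\\
\nu_\theta(I(\theta)^{-1})&\text{if }\theta\notin F.
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{The set.} Choose $K\geqslant1$ such that $K^{-1}|y|\leqslant|y|_{I(c)}\leqslant K|y|$ for $c\in\mathcal U$. Put $\kappa=1/(16K^2\sqrt d)$ and $\rho_n=e^{-n^2}$. For each $c\in\mathcal U$, choose an $I(c)$-orthonormal basis $(e_i(c))$ such that $V(c)=\sum_i\delta_i(c)e_i(c)^{\times2}$. Then $0\leqslant\delta_i(c)\leqslant1$ and $\sum_i\delta_i(c)=s$. Let
\[
\delta_{n,i}(c)=\delta_i(c)+\frac{1-\delta_i(c)}{\sqrt n},\qquad
\sigma_{n,i}(c)=\rho_ne^{-(2n+1)\delta_{n,i}(c)}\in[\rho_{n+1},\rho_n].
\]
Take $n_0\geqslant2$ such that $\rho_{n_0}$ is less than the radius of $\mathcal U$. Generation $n_0$ consists of the center of $\mathcal U$. The children of a point $c$ of generation $n$ are the points
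\[
c+\sum_ik_i\,\sigma_{n,i}(c)\,e_i(c),\qquad k_i\in\mathbb Z,\quad0\leqslant k_i\leqslant\kappa\rho_n/\sigma_{n,i}(c).
\]
They lie within $\rho_n/(16K)$ of $c$, and are at least $\rho_{n+1}/K$ apart.

Attach to each point of generation $n$ the closed ball of radius $\rho_n/(8K)$ around it. The ball of a child lies in the ball of its parent. By induction, distinct balls of generation $n$ are at least $3\rho_n/(4K)$ apart. Let $F$ be the set of points which lie in a ball of every generation. Let $\pi$ be the probability on $F$ which shares the mass of each ball equally among its children.

Up to a factor between $\kappa^d$ and $2^d$, a point of generation $n$ has
\[
\exp\big((2n+1)(s+(d-s)n^{-1/2})\big)
\]
children. So each ball of generation $n$ has mass
\[
\rho_n^s\exp\big(-\tfrac43(d-s)n^{3/2}+O(n)\big).
\]
This is $\rho_n^{s+o(1)}$, whence $\dim F\leqslant s$. It is also $O(\rho_{n+1}^s)$. A set whose diameter lies in $[3\rho_{n+1}/(4K),3\rho_n/(4K))$ meets at most one ball of generation $n$, so its mass is $O(\operatorname{diam}^s)$. The mass distribution principle gives $\Hs(F)>0$.

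\emph{The estimator.} Define $n=n(t)$ by $\rho_{n+1}<t^{-1/2}\leqslant\rho_n$. Put $\widetilde\theta_t=\widehat\theta_t$ unless
\begin{equation}\label{good}
n\geqslant n_0,\qquad n\rho_{n+1}\leqslant t^{-1/2}\leqslant\rho_n/n,\qquad
\operatorname{dist}(\widehat\theta_t,F)\leqslant nt^{-1/2}.
\end{equation}
When (\ref{good}) holds, let $c$ be the point of generation $n$ nearest to $\widehat\theta_t$, and write $\widehat\theta_t=c+\sum_iy_ie_i(c)$. For each $i$ such that $\sigma_{n,i}(c)\geqslant nt^{-1/2}$, round $y_i$ to the nearest multiple of $\sigma_{n,i}(c)$. Ties are broken by a fixed rule. The resulting point is $\widetilde\theta_t$ if it lies in $\Theta$. Otherwise we keep $\widehat\theta_t$.

\emph{The risk.} If $\theta\notin F$, then $\widetilde\theta_t=\widehat\theta_t$ for large $t$, and Lemma~\ref{mle}(c),(d) gives the limit.

Let $\theta\in F$, and let $c_n$ be the center of the ball of generation $n$ which contains $\theta$. Since $\log t\sim2n^2$, Lemma~\ref{mle}(a) gives $|\widehat\theta_t-\theta|=o(nt^{-1/2})$. So for large $t$ the last condition in (\ref{good}) holds, and when the second one holds we have $c=c_n$.

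In the basis $(e_i(c_n))$, the coordinates of $\theta$ and $c_{n+1}$ differ by at most $\rho_{n+1}/8\leqslant\sigma_{n,i}(c_n)/8$. Every rounded coordinate is therefore that of $c_{n+1}$, and its error is at most $\rho_{n+1}\leqslant t^{-1/2}/n$. Consequently
\begin{equation}\label{proj}
\sqrt t(\widetilde\theta_t-\theta)=\Pi_tZ_t+o(1).
\end{equation}
Here $\Pi_t$ is the projection which, in the basis $(e_i(c_n))$, cancels the coordinates $i$ such that
\[
2n^2+2(2n+1)\delta_{n,i}(c_n)+2\log n\leqslant\log t\leqslant2(n+1)^2-2\log n .
\]
For $n<n_0$ we let $\Pi_t$ be the identity. Given $\theta$, the function $\Pi_t$ is a bounded deterministic step function with $O(\sqrt{\log T})$ jumps in $[1,T]$. Lemma~\ref{mle}(d), and Lemma~\ref{mle}(c) applied entry by entry, give
\[
\mathcal R_T=\nu_\theta\Big(\av{\Pi_tI(\theta)^{-1}\Pi_t'}\Big)+o(1).
\]
By continuity of $I$, the matrix $\Pi_tI(\theta)^{-1}\Pi_t'$ equals, up to $o(1)$, the sum of $e_i(c_n)^{\times2}$ over the coordinates which are kept. As $\log t$ runs through $[2n^2,2(n+1)^2)$, coordinate $i$ is kept during a fraction $\delta_i(c_n)+o(1)$ of the interval. The average over this interval is thus $V(c_n)+o(1)$, which tends to $V(\theta)$.
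\end{proof}

\begin{corollary}
Suppose that $\int J'J\,d\mu_\theta$ is continuous in $\theta$ and positive definite, and let $0<s<d$. The maximum, over all predictors, of the Hausdorff dimension of
\[
\Big\{\theta:\ \P_\theta\Big(\varliminf_{T\to\infty}\tr\mathcal R_T\leqslant\Lambda_\theta(s)\Big)>0\Big\}
\]
is exactly $s$.
\end{corollary}

\begin{proof}
The function $\Lambda_\theta$ is strictly increasing. By Theorem~\ref{bound}, the set is $\mathcal H^{s'}$-null for each $s'\in(s,d]$.

For the converse, take a small ball around a point where the number of distinct $\lambda_i$ is maximal. On this ball the multiplicities are constant and the eigenprojections are continuous. The minimizer of $\tr\nu_\theta(V)$ which is scalar on each eigenspace is then continuous, and Theorem~\ref{attain} applies to it.
\end{proof}

The same construction shows that the constant in the convolution theorem is optimal for every real $s$.

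\begin{proposition}\label{optimal}
Let $0<s<d$ and $\eta>0$. There are an estimator and a set $F$ with $\Hs(F)>0$ with the following property. For each $\theta\in F$, almost surely, the logarithmic distributions of the normalized error are asymptotically tight, and the left side of (\ref{codim}) is at least $d-s-\eta$ for each of their limit points.
\end{proposition}

\begin{proof}
Apply the construction of Theorem~\ref{attain} with $V=(s/d)I^{-1}$. All coordinates are then rounded at the same times, and these times have logarithmic density $1-s/d$. At these times add $a/\sqrt t$ to the estimator, where $a\in\R^d$ is a fixed vector. By (\ref{proj}) and (\ref{qsl}), tightness holds. Moreover, if $Y$ has a limit law and $G=\{Y=a\}$, then
\[
\P(G)\geqslant1-s/d,\qquad\E[|Y|_I^2;G^c]\leqslant d .
\]
Consider any coupling $Y=\Xi+N-H$ in which $N\sim\mathcal N(0,I^{-1})$ is independent of $\Xi$. We must bound $\E|H|_I^2$ from below, so we may assume that it is at most $d$.

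Let $G'=\{|\Xi|_I>|a|_I/2\}$. On the symmetric difference $G\triangle G'$ we have $|Y|_I\mathbf 1_{G^c}+|N-H|_I\geqslant|a|_I/2$. Hence $\P(G\triangle G')\leqslant36d/|a|_I^2$. For $c>0$, conditioning on $\Xi$ and applying Anderson's inequality gives
\begin{align*}
\E|H|_I^2&\geqslant\E\big[|\Xi-a+N|_I^2\wedge c\,;G'\big]-c\,\P(G\triangle G')\\
&\geqslant(1-s/d)\,\E\big[|N|_I^2\wedge c\big]-72\,cd/|a|_I^2 .
\end{align*}
The variable $|N|_I^2$ has the law $\chi^2_d$, and $I$ is bounded below on $F$. It remains to choose $c$, and then $|a|$, large enough.
\end{proof}

\begin{remark}
These sharpness results concern the track record and the realized QEP. We do not claim that the bound of Theorem~\ref{bound} on the unaveraged quantity $\varlimsup T\tr R_T(\theta)$ is attained.
\end{remark}

\subsection{Bivariate Ornstein-Uhlenbeck process}

In the coordinates of Section~\ref{ou}, $J(x)=\operatorname{diag}(-he^{-h\theta_\pm}x^\pm)$. The matrices $\nu_\theta(V)$ with $V\in\mathcal V_s(\theta)$ are therefore
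\[
h^2\begin{pmatrix}\delta_+e^{-2h\theta_+}&0\\0&\delta_-e^{-2h\theta_-}\end{pmatrix},
\qquad\delta_\pm\in[0,1],\quad\delta_++\delta_-=s .
\]
For $s=2$ this is the bound $h^2e^{-2hQ}$ of Onzon (2013). In general,
\[
\Lambda_\theta(s)=h^2e^{-2h\alpha}\Big(\min(s,1)\,e^{-2h|\beta|}+\max(s-1,0)\,e^{2h|\beta|}\Big).
\]

For instance, consider the set of parameters in the strip $|\beta|<b$ at which a predictor at least halves the efficient risk, in the sense that $\varliminf\tr\mathcal R_T\leqslant\Lambda_\theta(2)/2$ with positive probability. The equation $\Lambda_\theta(s)=\Lambda_\theta(2)/2$ has the solution $s=(3-e^{-4h|\beta|})/2$. By Theorems~\ref{bound} and \ref{attain}, the supremum over all predictors of the Hausdorff dimension of this set is
\[
\frac{3-e^{-4hb}}2 .
\]
It increases with the horizon $h$, from $1$ to $3/2$.

\end{document}
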